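# Clear SOUP: A Short Proof of the Corrected γ-Expansion Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Expansion algorithms minimize the energy of a Markov random field by local search. For nonnegative potentials, Gould, Amat and Koller stated conditions under which a local optimum of their γ-expansion moves is within a factor $\lambda r$ of the minimum. Here $r$ is the largest clique size, and $\lambda$ is the largest ratio between nonzero values of a non-unary potential. Their statement is false for some overlapping moves. An erratum by Gould restricts it to disjoint moves, positive potentials, and certain unions of disjoint moves.

In this paper we prove the corrected theorem, with the same constant, by a single chain of four inequalities. The proof needs only a partition of the variables such that each block can be set to its optimal values by one move, and no clique of zero optimal cost is cut. This hypothesis covers all three cases of the erratum and more. For covering moves and domains of size at least two, it is the weakest possible hypothesis on the moves, the optimum, and the set of cliques that vanish at the optimum.

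## 1. Introduction

Finding a minimum-energy assignment in a Markov random field (MRF) is NP-hard, and local search with large moves is a standard substitute. The best-known example is α-expansion [2], in which every variable may keep its label or switch to α. The Alphabet SOUP method of Gould *et al.* [6] offers each variable its own set of labels and permits cliques of any size. Its main guarantee [6, Theorem 3.2] bounds the energy of a local optimum by $\lambda r$ times the minimum.

That guarantee cannot be proved as printed, because Gould [5] found a counterexample with overlapping moves (see Section 4). Our target is therefore the corrected theorem of [5], in all of its cases.

The existing proof sorts the cliques into interior, boundary and exterior classes for each move. It carries the interior and boundary sums with different coefficients and multiplicities, and then recombines them. We show that one quantity is enough. Divide the variables into blocks according to the move that offers their value in the optimum $\boldsymbol{x}^\star$. Let $E_k$ be the energy of all cliques that *meet* block $k$, and let $\boldsymbol{y}^k$ be the local optimum $\boldsymbol{x}$ with block $k$ set to its optimal values. If the potentials are nonnegative and no clique of zero optimal cost is cut, then

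$$E(\boldsymbol{x})\le\sum_k E_k(\boldsymbol{x})\le\sum_k E_k(\boldsymbol{y}^k)\le\lambda\sum_k E_k(\boldsymbol{x}^\star)\le\lambda r\,E(\boldsymbol{x}^\star).$$

This is the entire calculation.

We make two contributions. First, we give this proof, which treats all cases of the erratum at once and uses no outside result. Second, we prove a converse showing that its hypothesis cannot be weakened, in the sense made precise in Theorem 3.3. The proof of the bound does not depend on the converse.

## 2. Background and Related Work

Let $X_1,\ldots,X_n$ be variables with finite domains. A *clique* $c$ is a nonempty set of variable indices and carries a real-valued potential $\theta_c$. The *energy* of an assignment $\boldsymbol{x}$ is $E(\boldsymbol{x})=\sum_c\theta_c(\boldsymbol{x}_c)$. As in the theorem of [6], all potentials are nonnegative, and we set

$$r=\max_c|c|,\qquad \lambda=\max_{c:\,|c|>1}\ \frac{\max_{\boldsymbol{x}_c}\theta_c(\boldsymbol{x}_c)}{\min_{\boldsymbol{x}_c:\,\theta_c(\boldsymbol{x}_c)\neq0}\theta_c(\boldsymbol{x}_c)}. \tag{1}$$

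Identically zero potentials are left out of the definition of $\lambda$, and $\lambda=1$ if no clique remains. Thus $\lambda\ge1$.

The closest earlier arguments are the proof of the factor $2\lambda$ for pairwise α-expansion by Boykov *et al.* [2] and its extension to γ-expansion in [6]. We take from them the comparison assignments $\boldsymbol{y}^k$ and the idea of adding up one local-optimality inequality per move. Kleinberg and Tardos [7, Section 12.6] give a textbook account for the Potts model. Dokania and Kumar [3] adapt the same style of analysis to hierarchical higher-order models.

A second line of work uses linear programming. Komodakis and Tziritas [8] obtain expansion bounds by a primal-dual method, which Fix *et al.* [4] extend to higher-order cliques. Kumar [9] relates move-making algorithms to rounding schemes. Lang *et al.* [10] show that, for Potts models, every α-expansion optimum is a global optimum of a reweighted energy. These analyses give more than a ratio, but they need more machinery and treat other settings.

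The energy of the cliques meeting a given variable is also familiar: it is the quantity minimized in Besag's iterated conditional modes [1]. Summing such local costs is standard in the analysis of local search for maximum cut. If the blocks are regarded as players with costs $E_k$, our chain has the form of a smoothness argument for the price of anarchy [11]. What we add is the use of this accounting in place of the clique classification, together with the exact hypothesis it requires.

## 3. Clear SOUP

We first recall the moves, then formulate our hypothesis, and finally state the guarantees.

### 3.1. γ-Expansion Moves

A move $\gamma_k$, for $k=1,\ldots,K$, specifies a possibly empty set $A_i^k\subseteq\mathbf{dom}(X_i)$ for each variable. An assignment $\boldsymbol{y}$ is a *$\gamma_k$-expansion* of $\boldsymbol{x}$ if $y_i\in A_i^k\cup\{x_i\}$ for all $i$. We call $\boldsymbol{x}$ a *local optimum* if none of its expansions has lower energy.

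We say that $\gamma_k$ *offers* a partial assignment $\boldsymbol{z}_S$ if $z_i\in A_i^k$ for all $i\in S$. The moves are *covering* if, for every $i$, the sets $A_i^1,\ldots,A_i^K$ cover $\mathbf{dom}(X_i)$. They are *disjoint* if, for every $i$, these sets are pairwise disjoint.

The theorem printed in [6] assumes covering moves and the following *zero condition*: whenever $\theta_c(\boldsymbol{z}_c)=0$, some move offers $\boldsymbol{z}_c$.

### 3.2. Splitting an Assignment

We say that the moves *split* an assignment $\boldsymbol{x}^\star$ if the variables can be partitioned into possibly empty blocks $S_1,\ldots,S_K$ such that

- **(a)** $\gamma_k$ offers $\boldsymbol{x}^\star_{S_k}$ for each $k$, and
- **(b)** every clique with $\theta_c(\boldsymbol{x}^\star_c)=0$ lies inside one block.

**Observation 3.1.** *Covering moves split every assignment in each of the following cases:*

1. *the moves are disjoint and satisfy the zero condition;*
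2. *all non-unary potentials are strictly positive;*
3. *there are subsets $\tilde A_i^k\subseteq A_i^k$ that form disjoint covering moves satisfying the zero condition.*

To see this, put each $i$ in a block $S_k$ with $x_i^\star\in A_i^k$, which gives (a). In case 1 this $k$ is unique, so the zero condition gives (b). In case 2 only unary cliques can vanish, so (b) is automatic. Case 3 follows by applying case 1 to the subsets.

These cases include the three listed in the erratum [5]. Its third case also requires each $A_i^k$ to be a union of the sets $\tilde A_i^l$, which we do not need.

### 3.3. Theoretical Guarantees

**Theorem 3.2.** *Let the potentials be nonnegative, and let $\boldsymbol{x}^\star$ be an assignment split by $\gamma_1,\ldots,\gamma_K$. Then every local optimum $\boldsymbol{x}$ satisfies*

$$E(\boldsymbol{x})\le\lambda r\,E(\boldsymbol{x}^\star).$$

*In particular, in each case of Observation 3.1, every local optimum is within a factor $\lambda r$ of the minimum energy.*

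The proof is in the appendix. The moves of α-expansion are disjoint and covering. For pairwise potentials that vanish only on equal labels, we therefore recover the factor $2\lambda$ of [2], which is $2$ for the Potts model.

Whether $\boldsymbol{x}^\star$ is split depends on the potentials only through the set $F$ of cliques that vanish at $\boldsymbol{x}^\star$. The next result, also proved in the appendix, shows that no weaker condition on the moves, $\boldsymbol{x}^\star$ and $F$ gives the bound, even up to a constant factor.

**Theorem 3.3.** *Fix domains of size at least two, the cliques, covering moves, an assignment $\boldsymbol{x}^\star$ and a set $F$ of cliques. Suppose that no partition satisfying (a) keeps every clique of $F$ inside a block. Then for every $M\ge1$ there are nonnegative potentials such that their zeros are exactly the entries $\theta_c(\boldsymbol{x}_c^\star)$ with $c\in F$, the assignment $\boldsymbol{x}^\star$ is a global minimum, and some local optimum $\boldsymbol{x}$ has $E(\boldsymbol{x})>M\lambda r\,E(\boldsymbol{x}^\star)$.*

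## 4. Examples

Three small models over binary variables show the scope of Theorem 3.2.

**Failure of the Printed Statement.** This example is due to Gould [5]. Join three variables in a triangle. Each edge costs $0$ at $(0,0)$, $1$ at $(1,1)$, and $5$ otherwise. For each edge, one move offers $0$ to its two endpoints only. A fourth move offers $1$ to all variables. The moves are covering and satisfy the zero condition.

The assignment $(1,1,1)$ has energy $3$, and its other expansions have energy $10$ or $11$. It is thus a local optimum, although $(0,0,0)$ has energy $0$. The minimum is not split: (b) forces all three variables into one block, and no move offers $(0,0,0)$.

**Beyond the Erratum.** Take two variables with nonnegative unary potentials and a pairwise potential that is positive only at $(1,0)$. Use the moves $\{0\}\times\{0\}$, $\{0\}\times\{1\}$ and $\{1\}\times\{1\}$. They overlap, and shrinking any of them violates the zero condition, so no case of the erratum applies. Yet every assignment is split: $(1,0)$ by two singleton blocks, and each of the others by a single block.

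**Tightness.** Let $r\ge2$ and $t\ge1$. Take $r$ variables with $\theta_i(0)=t$ and $\theta_i(1)=0$. Add a clique on all of them that costs $0$ at $\boldsymbol{0}$, $1$ at $\boldsymbol{1}$, and $t$ otherwise, so that $\lambda=t$. For $k\le r$, let $\gamma_k$ offer $1$ to $X_k$ only, and let $\gamma_{r+1}$ offer $0$ to all variables. This is case 1 of Observation 3.1.

Changing one coordinate of $\boldsymbol{0}$ leaves the energy at $rt$, so $\boldsymbol{0}$ is a local optimum. The minimum is $E(\boldsymbol{1})=1$, and the factor $\lambda r$ is attained.

## 5. Discussion

The proof gives each factor in the bound its own source. The factor $\lambda$ is local: once block $k$ takes its optimal values, the cliques meeting it cost at most $\lambda E_k(\boldsymbol{x}^\star)$, whatever the other variables do. The factor $r$ counts how many blocks a clique can meet. Because the two estimates are applied one after the other, there are no partial sums to recombine.

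It also locates the error in the printed theorem. The zero condition provides a move for each vanishing clique separately, whereas (b) requires vanishing cliques that share a variable to use the same move. For disjoint moves this is automatic. The last step of the proof in [6] shrinks overlapping moves to disjoint ones, and doing so can destroy the zero condition.

Like the original guarantee, Theorem 3.2 concerns true local optima. It need not apply when the search stops because an approximate inner loop has missed an improving move.

## A. Appendix

**Proof of Theorem 3.2.** Take blocks $S_1,\ldots,S_K$ satisfying (a) and (b). Let $E_k$ be the sum of the potentials of the cliques that meet $S_k$. Let $\boldsymbol{y}^k$ equal $\boldsymbol{x}^\star$ on $S_k$ and $\boldsymbol{x}$ elsewhere. Then

$$E(\boldsymbol{x})\le\sum_k E_k(\boldsymbol{x})\le\sum_k E_k(\boldsymbol{y}^k)\le\lambda\sum_k E_k(\boldsymbol{x}^\star)\le\lambda r\,E(\boldsymbol{x}^\star).$$

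The first and last inequalities hold because the potentials are nonnegative and each clique meets between $1$ and $r$ blocks.

For the second, (a) makes $\boldsymbol{y}^k$ an expansion of $\boldsymbol{x}$. Hence $E(\boldsymbol{x})\le E(\boldsymbol{y}^k)$, and the terms outside $E_k$ cancel.

The third holds term by term. A clique inside $S_k$ costs the same at $\boldsymbol{y}^k$ as at $\boldsymbol{x}^\star$. Any other clique meeting $S_k$ has $|c|>1$ and, by (b), nonzero cost at $\boldsymbol{x}^\star$, so Eq. 1 gives $\theta_c(\boldsymbol{y}^k_c)\le\lambda\,\theta_c(\boldsymbol{x}^\star_c)$. □

**Proof of Theorem 3.3.** The construction generalizes Gould's triangle [5]. Join two variables when they share a clique of $F$. If the restriction of $\boldsymbol{x}^\star$ to each connected component were offered by some move, then assigning the components to those moves would give a partition of the excluded kind. So there is a component $S$ such that no move offers $\boldsymbol{x}^\star_S$.

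Since the moves are covering, $|S|\ge2$. The set $F_S$ of cliques of $F$ inside $S$ therefore covers $S$. Let $m=|F_S|\ge1$, and let $N$ be the total number of cliques. Choose $u_i\ne x_i^\star$ for each $i\in S$, and choose $\varepsilon>0$ with $M(m+1)rN\varepsilon<1$. For $c\in F_S$ define

$$\theta_c(\boldsymbol{z}_c)=\begin{cases}0&\text{if }\boldsymbol{z}_c=\boldsymbol{x}^\star_c,\\ 1&\text{if }\boldsymbol{z}_c=\boldsymbol{u}_c,\\ m+1&\text{otherwise.}\end{cases}$$

Give every other clique the constant cost $\varepsilon$, except that $\theta_c(\boldsymbol{x}_c^\star)=0$ when $c\in F$. The zeros are then as required, and $\boldsymbol{x}^\star$ minimizes every potential. Moreover $E(\boldsymbol{x}^\star)\le N\varepsilon$ and $\lambda\le m+1$.

Let $\boldsymbol{x}$ have least energy subject to $\boldsymbol{x}_S=\boldsymbol{u}$. Since $N\varepsilon<1$, we have $m\le E(\boldsymbol{x})<m+1$.

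Suppose that $E(\boldsymbol{y})<E(\boldsymbol{x})$. Then $\boldsymbol{y}_c\in\{\boldsymbol{u}_c,\boldsymbol{x}^\star_c\}$ for every $c\in F_S$. Intersecting cliques must make the same choice, so connectivity gives $\boldsymbol{y}_S=\boldsymbol{u}$ or $\boldsymbol{y}_S=\boldsymbol{x}_S^\star$. The first contradicts the choice of $\boldsymbol{x}$. In the second, every variable of $S$ has changed, and no move offers $\boldsymbol{y}_S$, so $\boldsymbol{y}$ is not an expansion of $\boldsymbol{x}$.

Hence $\boldsymbol{x}$ is a local optimum, and $M\lambda r\,E(\boldsymbol{x}^\star)<1\le E(\boldsymbol{x})$. □
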